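# Recovery of Nondegenerate Obstacle Problems from Interior Samples, with Stability Across the Free Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interior recovery of the solution and the multiplier of an obstacle problem when the load $f$ and the obstacle $\psi$ are known but the boundary values are not. Let $d\ge2$, and let $-f-\Delta\psi$ be positive and Lipschitz. Suppose two uniformly bounded solutions are $\delta$-close wherever one of them lies at least a fixed small height above the obstacle. We prove that they are then $C\exp(-c|\log\delta|^\beta)$-close in the interior, and so are their contact sets in measure. Every $\beta<1$ is allowed, and $\beta=1$ is allowed in the plane. Nothing is assumed about the free boundary.

Consequently, $m$ point values determine the solution and the multiplier with error $C\exp(-cm^{\beta/(d-1)})$. The exponent $1/(d-1)$ cannot be exceeded, while for constant data every linear method has $H^1$ error at least $cm^{-3/(2d)}$. With general linear measurements the exponent $1/(d-1)$ is attained exactly, for arbitrary data, and also for elasticity and plates. We deduce sampling inequalities and error control for a mixed physics-informed loss.

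## 1. Introduction

Let $\Omega=(0,1)^d$ with $d\ge2$. In mixed form, the obstacle problem asks for a pair $(u,\lambda)$ with
$$
-\Delta u-\lambda=f,\qquad u\ge\psi,\qquad \lambda\ge0,\qquad \lambda(u-\psi)=0\qquad\text{in }\Omega. \tag{1.1}
$$
We mostly work under the classical nondegeneracy condition
$$
\psi\in C^2(\overline\Omega),\qquad q:=-f-\Delta\psi\ \text{ is Lipschitz},\qquad q\ge\kappa>0. \tag{N}
$$
Then $u$ is locally $C^{1,1}$ and $\lambda=q\chi_{\{u=\psi\}}$. Smoother data do not improve this regularity. Even for $C^\infty$ data, the contact set can have infinitely many components [18].

Consistent physics-informed neural networks (CPINNs) [6] combine a stability estimate with optimal recovery from point values. Khan, Mardal and Mishra [16] extended this approach to (1.1), using a mixed functional in the spirit of [14]. Their error bound contains a Besov norm of the approximate multiplier that is strong enough to enforce continuity. The exact multiplier generally jumps, and this difficulty is also noted in [11].

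This raises the question of whether the low regularity of $(u,\lambda)$ really limits what point values reveal about it. We examine the question in the setting of incomplete information [5]: the boundary values are unknown, and $u$ is sampled inside $\Omega$. We show that a bounded solution is determined by its samples almost as accurately as a harmonic function.

For linear equations, almost exponential approximation of local solutions by subspaces is well known [3, 4]. It fails for (1.1), so a nonlinear decoder is needed, as in [9].

The main step is a quantitative continuation across an unknown free boundary. The closest results concern other situations. An unknown Dirichlet boundary of finite smoothness can be determined with logarithmic stability [1], and in general no better [12]. Stability of regular free boundaries under changes of the data is studied in [19], and identification of an unknown obstacle in [8]. We know of no earlier estimate of the present kind that is uniform over singular free boundaries.

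### 1.1. Contribution

All errors are measured on a fixed interior cube, for a bounded class of solutions.

- **Stability across the free boundary.** Under (N), values away from the contact set determine $u$ and $\lambda$ with modulus $\exp(-c|\log\delta|^\beta)$ for every $\beta<1$ (Theorem 2.4). For $d=2$ the modulus is $\delta^\vartheta$ for every $\vartheta<1$ (Theorem 2.5).

- **Optimal recovery from point values.** Under (N), Chebyshev nodes on the faces of a fixed mesh give error $C\exp(-cm^{\beta/(d-1)})$, with $\beta=1$ when $d=2$. If the a priori bound on the solutions is large enough, no method does better than $c\exp(-Cm^{1/(d-1)})$ (Theorem 3.1). For constant data, linear methods converge only algebraically (Proposition 3.2).

- **Rough data, elasticity and plates.** Without (N), the local solutions have metric entropy $O(\log^d(1/\varepsilon))$. They can be recovered from $m$ linear measurements, chosen in terms of the data, with error $C\exp(-cm^{1/(d-1)})$ (Theorem 3.3). This covers the three models tested in [16].

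- **Norm discretization.** Under (N), we prove sampling inequalities with exponentially small remainders, a nearly parametric rate under noise, and an error bound for the mixed loss. That bound needs no smoothness of the multiplier (Section 4).

For point values in $d\ge3$ we do not reach $\beta=1$. The results concern information and stability, and make no claim about the cost of decoding or training.

### 1.2. Outline of the paper

Section 2 proves the stability estimates. Section 3 derives the recovery rates. Section 4 treats discrete norms and the loss, and Section 5 concludes.

## 2. Functional setting and stability

### 2.1. Model class

A *local solution* is a function $u\in H^1_{\rm loc}(\Omega)$ with $u\ge\psi$ such that $\int\nabla u\cdot\nabla v\ge\int fv$ for every compactly supported $v\in H^1(\Omega)$ with $u+v\ge\psi$. We assume (N) except in Section 3.3, and set
$$
\mathcal U=\{u:\ u\text{ is a local solution and }0\le u-\psi\le M\}.
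$$

Fix cubes $K\Subset D\Subset D'\Subset\Omega$ concentric with $\Omega$. Here $K$ is closed with nonempty interior, and $D,D'$ are open. Put $r=\operatorname{dist}(K,\partial D)/4\le1/8$. Constants $c,C>0$ may depend on $d,\kappa,\|q\|_{C^{0,1}},M$, these cubes, and the exponents in the statement at hand. They never depend on the solutions.

For $u\in\mathcal U$, the gap $U=u-\psi$ solves $\Delta U=q\chi_{\{U>0\}}$. We use three classical facts [7, 17].

**(F1)** $\|U\|_{C^{1,1}(D')}\le C$, and $\sqrt U$ is Lipschitz on $D'$ with a uniform constant $\ell$. The second assertion follows from $U\ge0$ and the first one on a larger cube.

**(F2)** If $U(y)>0$ and $\overline B_s(y)\subset\Omega$, then $\max_{\partial B_s(y)}U\ge U(y)+\kappa s^2/(2d)$.

**(F3)** If $V\ge0$ has bounded Hessian on $\mathbb R^d$ and $\Delta V=q_0\chi_{\{V>0\}}$ for a constant $q_0>0$, then $V$ is convex.

For $u_1,u_2\in\mathcal U$, write $w=u_1-u_2=U_1-U_2$ and
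$$
E(u_1,u_2)=\|w\|_{L^\infty(K)}+\|\nabla w\|_{L^2(K)}+\|\lambda_1-\lambda_2\|_{L^1(K)}. \tag{2.1}
$$
The second term bounds $\|\lambda_1-\lambda_2\|_{H^{-1}(K)}$. The third is at least $\kappa$ times the measure of the symmetric difference of the contact sets in $K$.

Since $\Delta w=q(\chi_{\{U_1>0\}}-\chi_{\{U_2>0\}})$, the function $w$ is harmonic where both gaps are positive. Moreover, $\operatorname{sgn}(w)\Delta w=|\Delta w|$. Kato's inequality and the product rule give
$$
\Delta|w|\ge|\lambda_1-\lambda_2|,\qquad \Delta w^2\ge2|\nabla w|^2 .
$$
In particular, $|w|$ is subharmonic. Testing with a cutoff function yields
$$
E(u_1,u_2)\le C\sup\{|w(x_*)|:\operatorname{dist}(x_*,K)\le r\}. \tag{2.2}
$$
From now on, $x_*$ denotes such a point, and
$$
\varphi(x)=|x-x_*|^2,\qquad \sigma=\frac{\kappa}{128d},\qquad b=\min\Big\{\frac{\sqrt\sigma}{2\ell},\frac14\Big\}.
$$

### 2.2. Stability across the free boundary

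The first lemma shows that $w$ cannot concentrate very close to the contact set. Its barrier is Caffarelli's barrier for (F2).

**Lemma 2.1.** *Let $\tau\ge8/r$ and $|w(x_*)|\ge Me^{-\tau r^2/4}$. There are $x_0\in\overline B_{r/2}(x_*)$, $y_0\in\overline B_{1/\tau}(x_0)$ and $A\le M$ with $Ae^{-\tau\varphi(x_0)}\ge|w(x_*)|$ such that*
$$
|w(x)|\le Ae^{\tau(\varphi(x)-\varphi(x_0))}\le Ae^{\tau|x-x_0|/2}\quad\text{on }\overline B_{2r}(x_*), \tag{2.3}
$$
$$
|w(y_0)|\ge A/2,\qquad \max\{U_1(y_0),U_2(y_0)\}\ge\sigma\tau^{-2}. \tag{2.4}
$$

*Proof.* Since $|w|\le M$, the function $|w|e^{-\tau\varphi}$ attains its maximum over $\Omega$ at some $x_0\in\overline B_{r/2}(x_*)$. Put $A=|w(x_0)|$. Then (2.3) holds, because $|\nabla\varphi|\le1/2$ on $\overline B_{2r}(x_*)$.

Let $S=U_1+U_2\ge|w|$ and $s_0=\kappa/(8d\tau^2)$. It suffices to find $y_0$ with $S(y_0)\ge s_0$ and $|w(y_0)|\ge A/2$. If $S(x_0)\ge s_0$, take $y_0=x_0$.

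Otherwise $x_0$ lies in $G=B_{1/\tau}(x_0)\cap\{0<S<s_0\}$. There $\Delta S\ge\kappa$, so
$$
\Phi=|w|+\frac{A}{2s_0}\Big(S-\frac{\kappa}{2d}|x-x_0|^2\Big)
$$
is subharmonic in $G$, and $\Phi(x_0)>A$. At boundary points with $S=0$ we have $\Phi\le0$. At boundary points on $\partial B_{1/\tau}(x_0)$ we have $\Phi\le2A+\frac A2(1-4)<A$. Hence $\Phi(y_0)>A$ at a point with $S(y_0)=s_0$, and there $|w(y_0)|>A/2$. ∎

The second lemma provides a much larger ball in which $w$ is harmonic, unless $w$ is already large. It is essential that $b$ and $\sigma$ do not depend on the enlargement factor.

**Lemma 2.2.** *For every $\Theta\ge1$ there is $\eta>0$ with the following property. Let $y\in D$, $0<\rho\le\eta$, $U_1(y)\ge\sigma\rho^2$ and $R=\Theta\rho$. Then there are a ball $B=B_R(z)$ and a ball $B'\subset B_{R/2}(z)$ of radius $bR$ such that:*

1. *$|y-z|\le R-b\rho$;*
2. *$U_1\ge\sigma R^2$ on $B'$;*
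3. *either $\sup_{B'}|w|\ge\eta\rho^2$, or $U_1$ and $U_2$ are both positive in $B$.*

*Proof.* Suppose the assertion fails for $\eta=1/k$, $k\to\infty$. The data may vary with $k$ within the fixed bounds. Rescale the counterexamples to
$$
V_{i,k}(x)=\rho_k^{-2}U_{i,k}(y_k+\rho_kx).
$$
On domains exhausting $\mathbb R^d$, these functions have uniformly bounded Hessians and $\ell$-Lipschitz square roots. We pass to subsequences freely.

If $V_{1,k}(0)\to\infty$, take $B=B_\Theta(0)$ and $B'=B_{b\Theta}(0)$ in the rescaled variables. Properties 1 and 2 hold for large $k$, so 3 fails, and $|V_{1,k}-V_{2,k}|<1/k$ on $B'$. Both sequences then tend to infinity uniformly on $B$. Thus 3 holds after all, a contradiction.

Otherwise $V_{1,k}$ converges locally uniformly to a function $V_1$ as in (F3), with $q_0\ge\kappa$ and $V_1(0)\ge\sigma$. Its zero set is convex and lies at distance at least $\sqrt\sigma/\ell\ge2b$ from the origin. Thus $V_1>0$ on a half-space $H=\{x\cdot\nu>-2b\}$ with $|\nu|=1$. Take $z=(\Theta-b)\nu$ and $B=B_\Theta(z)$. Then $\overline B\subset H$, and 1 holds.

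By (F2) there is $z'\in\partial B_{\Theta/4}(z)$ with $V_1(z')\ge4\sigma\Theta^2$. On $B'=B_{b\Theta}(z')$ we have $\sqrt{V_1}\ge\frac32\sqrt\sigma\,\Theta$, so 2 holds for large $k$.

Therefore 3 fails, and $V_{2,k}$ converges to a global solution $V_2$ that equals $V_1$ on $B'$. Let $G$ be the component of $H\cap\{V_2>0\}$ containing $B'$. The function $V_1-V_2$ is harmonic in $G$, so it vanishes there. At a point of $\partial G\cap H$ we would have $0=V_2=V_1>0$. Hence $G=H$.

Both limits are thus positive on $\overline B$, and 3 holds for large $k$. This is again a contradiction. ∎

**Lemma 2.3.** *Let $p$ be harmonic in $B_1$ with $|p|\le1$, and let $B'\subset B_{1/2}$ be a ball of radius $b$. If $0<\theta\le1/4$ and $|y|\le1-\theta$, then*
$$
|p(y)|\le C\theta^{-d/2}\big(\sup\nolimits_{B'}|p|\big)^{c\theta},
$$
*where $c,C$ depend only on $d$ and $b$.*

*Proof.* Expansion in spherical harmonics shows that $\log\|p\|_{L^2(B_s)}$ is convex in $\log s$. This is the three-ball inequality. Applied along a chain of boundedly many balls, as in [2], it gives $\|p\|_{L^2(B_{1/2})}\le C(\sup_{B'}|p|)^c$.

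Now apply it to the radii $1/2$, $1-\theta/2$ and $1$. The exponent of the smallest ball is at least $\theta/2$. The mean value property on $B_{\theta/2}(y)$ finishes the proof. ∎

**Theorem 2.4.** *Assume (N), and let $0<\beta<1$. There are $t,c,C>0$ such that the following holds. If $u_1,u_2\in\mathcal U$, $0<\delta<1$ and*
$$
|u_1-u_2|\le\delta\quad\text{on }D\cap\{\max(u_1,u_2)\ge\psi+t\}, \tag{2.5}
$$
*then*
$$
E(u_1,u_2)\le C\exp\big(-c|\log\delta|^\beta\big).
$$

*Proof.* By (2.2), it suffices to bound $\varepsilon=|w(x_*)|$, which we may assume positive. Let $\Theta\ge3$, to be chosen below. Take $\eta$ from Lemma 2.2, decreased so that $3\Theta\eta\le r/4$. Apply Lemma 2.1 with
$$
\tau=\max\{1/\eta,\ 4r^{-2}\log(M/\varepsilon)\}.
$$
Label the solutions so that $U_1(y_0)\ge\sigma\tau^{-2}$.

Put $\rho_k=\Theta^k/\tau$. We construct points $y_k$ with
$$
U_1(y_k)\ge\sigma\rho_k^2,\qquad |y_k-x_0|\le3\rho_k,
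$$
and we estimate $N_k=\log^+(A/|w(y_k)|)$. Initially $N_0\le\log2$.

Suppose $\rho_k\le\eta$. Apply Lemma 2.2 at $(y_k,\rho_k)$, and let $y_{k+1}$ maximize $|w|$ on $\overline{B'}$. Every point of $B$ lies within $2\rho_{k+1}+3\rho_k\le3\rho_{k+1}\le r/4$ of $x_0$. So $y_{k+1}$ has the required properties, and (2.3) gives $|w|\le A\exp(3\Theta^{k+1})$ on $B$.

In the first alternative of Lemma 2.2,
$$
N_{k+1}\le\log^+(M\tau^2/\eta).
$$
In the second, $w$ is harmonic in $B$, and Lemma 2.3 with $\theta=b/\Theta$ gives
$$
\exp(-N_k-3\Theta^{k+1})\le C\Theta^{d/2}\big(|w(y_{k+1})|/A\big)^{c/\Theta}.
$$
In both cases,
$$
N_{k+1}\le C_0\Theta\,(N_k+\Theta^{k+1})+C_\Theta\log\tau,
$$
where $C_0\ge2$ depends only on $d$ and $b$. Dividing by $(C_0\Theta)^{k+1}$ and summing, we obtain
$$
N_k\le C'_\Theta(C_0\Theta)^k\log\tau .
$$

Stop at the first $k$ with $\rho_k>\eta$. Then $\Theta^k\le\tau\Theta\eta\le\tau$. Fix $\Theta$ so large that $1+\log C_0/\log\Theta<1/\beta$. It follows that $N_k\le C\tau^{1/\beta}$.

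With $t=\sigma\eta^2$, the point $y_k$ belongs to the set in (2.5). Therefore
$$
\delta\ge\varepsilon e^{-N_k}\ge\exp\big(-C\log^{1/\beta}(eM/\varepsilon)\big).
$$
Solving for $\varepsilon$ proves the theorem. ∎

Nondegeneracy cannot simply be dropped. If $q=0$, the gaps $U_1=t/2$ and $U_2=0$ satisfy (2.5) for every $\delta$.

### 2.3. Hölder stability in the plane

**Theorem 2.5.** *Assume (N), let $d=2$, and let $0<\vartheta<1$. There are $t,C>0$ such that, for $u_1,u_2\in\mathcal U$ and $0<\delta<1$, condition (2.5) implies $E(u_1,u_2)\le C\delta^\vartheta$.*

*Proof.* We may assume $\vartheta\ge1/2$ and $\varepsilon=|w(x_*)|>0$. Define $\tau$ by $\varepsilon=Me^{-\tau r^2/4}$, and put $\gamma=(1/\vartheta-1)r^2/4$. We choose constants in this order: $a$ small, $\Lambda\ge1$ large, $t$ small, $\tau_1$ large.

We take $t$ small enough that Theorem 2.4 applies with $\beta=1/2$ and with $K$ replaced by a cube containing all the balls $\overline B_{2r}(x_*)$. If $\tau\le\tau_1$, that theorem gives $\delta\ge c$, and the claim follows. It remains to derive a contradiction from
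$$
\tau>\tau_1,\qquad \delta\le(\varepsilon/M)^{1/\vartheta}=M^{-1}\varepsilon e^{-\gamma\tau}. \tag{2.6}
$$
Under (2.6), Theorem 2.4 gives $|w|\le Ce^{-c\sqrt\tau}\le\tau^{-3}$ on $\overline B_{2r}(x_*)$. Apply Lemma 2.1, and let $U$ be a gap with $U(y_0)\ge\sigma\tau^{-2}$.

*Step 1: a subharmonic comparison.* Set
$$
G=B_r(x_*)\cap\{a/\tau<\sqrt U<4\sqrt t\}.
$$
For large $\tau$, both gaps are positive within distance $a/(2\ell\tau)$ of $\overline G$. By (2.3) and the gradient estimate for harmonic functions, there is $C_a\ge1$ such that
$$
Z:=\log\frac{|\nabla w|}{C_a\tau A}-\tau(\varphi-\varphi(x_0))\le0\quad\text{on }\overline G .
$$
Since $\partial_1w-i\partial_2w$ is holomorphic in $G$, the function $Z+\tau\varphi$ is subharmonic there. We allow the value $-\infty$.

Let $P=|\nabla U|+\kappa^{-1}(4+\|\nabla q\|_\infty)U$. In $\{U>0\}$ we have $\Delta\nabla U=\nabla q$, and hence $\Delta P\ge4=\Delta\varphi$. So $Z+\Lambda\tau P$ is subharmonic in $G$. Also $P\le C_1\sqrt U$ by (F1).

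We now examine $\partial G$, using that $Z\le\log(|\nabla w|/\varepsilon)-\tau\varphi$.

- Where $\sqrt U=a/\tau$, we have $Z+\Lambda\tau P\le C_1\Lambda a$.
- On $\partial B_r(x_*)$, (F1) gives $Z\le C-3\tau r^2/4$.
- Where $\sqrt U=4\sqrt t$, the function $w$ is harmonic and bounded by $\delta$ on a disc of radius $\sqrt t/\ell$. So (2.6) gives $Z\le C_t-\gamma\tau$.

In the last two cases $Z\le-\gamma\tau/2$ for large $\tau$. We require $4C_1\Lambda\sqrt t\le\gamma/2$. The maximum principle then yields
$$
Z\le\Lambda(C_1a-\tau P)\quad\text{in }G. \tag{2.7}
$$

*Step 2: decay of the gradient.* Fix $a<\sqrt\sigma/4$ with $C_1a\le\kappa\sqrt\sigma/(16\ell)$. Let $y\in B_{3r/4}(x_*)$ satisfy
$$
\sqrt\sigma/(2\tau)\le\sqrt{U(y)}\le2\sqrt t,
$$
and put $s=\sqrt{U(y)}/(2\ell)$. For small $t$ we have $\overline B_s(y)\subset G$ and $s\le\kappa/8$. The choice of $a$ gives $C_1a\le\kappa\tau s/4$.

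By the divergence theorem, the mean of $|\nabla U|$ over $\partial B_s(y)$ is at least $\kappa s/2$. The mean value inequality for $Z+\tau\varphi$, together with (2.7), gives
$$
Z(y)\le\Lambda(C_1a-\kappa\tau s/2)+\tau s^2\le-\frac{\kappa\Lambda\tau}{16\ell}\sqrt{U(y)}. \tag{2.8}
$$

*Step 3: integration.* Start at $z_0=y_0$. While $U(z_j)<t$, use (F2) to choose $z_{j+1}$ with
$$
|z_{j+1}-z_j|=\frac{\sqrt{U(z_j)}}{2\ell},\qquad U(z_{j+1})\ge\Big(1+\frac{\kappa}{16\ell^2}\Big)U(z_j).
$$
On the segment joining these points, $\sqrt U/\sqrt{U(z_j)}\in[1/2,3/2]$. The values $U(z_j)$ grow geometrically. Hence the polygonal path has length at most $C\sqrt t$, and at arclength $\xi$ it satisfies $\sqrt U\ge c(\xi+1/\tau)$.

For small $t$, estimate (2.8) applies along the whole path. Also $\varphi-\varphi(x_0)\le\xi+1/\tau$ there. Thus
$$
|\nabla w|\le C_a\tau A\exp\big(-(c_1\Lambda-1)(\tau\xi+1)\big),
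$$
with $c_1>0$ independent of $\Lambda$ and $t$.

For $\Lambda$ large, the integral of this bound is at most $A/4$. At the endpoint, $|w|\le\delta$ by (2.5). So $A/2\le\delta+A/4$, and $\varepsilon\le A\le4\delta$. This contradicts (2.6) when $\tau_1$ is large. ∎

## 3. Optimal recovery

Call $\beta$ *admissible* if $0<\beta<1$, or if $\beta=1$ and $d=2$. Write
$$
\omega(\delta)=\exp\big(-c(\log^+(1/\delta))^\beta\big).
$$
By Section 2, condition (2.5) implies $E\le C\omega(\delta)$. For $\delta\ge1$ this is immediate from (2.2).

For a set $\mathcal X$ of $m$ sites, define the discrete norm
$$
\|w\|^*=\Big(\frac1m\sum_{x\in\mathcal X}|w(x)|^2\Big)^{1/2}.
$$
Let $R_m^*(\mathcal U)$ be the infimum of the worst-case error over all sets of at most $m$ sites and all maps from the values of $u$ to approximations of $(u,\lambda)$. The error is measured in the three norms of (2.1).

### 3.1. Optimal recovery of the mixed pair from point values

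Take a mesh of closed cubes of fixed side $h_0$, and keep the cubes that meet $D$. On every $(d-1)$-dimensional face, place the tensor Chebyshev nodes of degree $n\ge1$. Call the resulting set $\mathcal X_n$. It has $m\asymp n^{d-1}$ points.

**Theorem 3.1.** *Assume (N), let $\beta$ be admissible, and let $h_0$ be a sufficiently small constant. For the sites $\mathcal X_n$ and all $u_1,u_2\in\mathcal U$,*
$$
E(u_1,u_2)\le C\,\omega\Big(Cm\|u_1-u_2\|^*+Ce^{-cm^{1/(d-1)}}\Big). \tag{3.1}
$$
*Consequently,*
$$
R_m^*(\mathcal U)\le C\exp\big(-cm^{\beta/(d-1)}\big).
$$
*If $M\ge2+\|q\|_\infty$, then also*
$$
R_m^*(\mathcal U)\ge c\exp\big(-Cm^{1/(d-1)}\big).
$$
*This lower bound holds even for adaptively chosen linear measurements and for the error in $L^2(K)$.*

*Proof.* Let $t$ be the threshold from Section 2. Choose $h_0$ so that, for each retained cube $Q$, we have $3Q\subset D'$ and each $\sqrt{U_i}$ oscillates by at most $\sqrt t/8$ on $3Q$. Put $\varrho=\max_{\mathcal X_n}|w|\le\sqrt m\,\|w\|^*$. We may assume $\varrho\le t/2$, since otherwise (3.1) is trivial for large $C$.

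Suppose $Q$ contains a point where, say, $U_1\ge t$. At a node of $Q$ we have $U_1\ge49t/64$, and hence $U_2>t/4$. Both gaps are therefore positive on $3Q$. So $w$ is harmonic there and bounded by $M$.

It follows that $w$ extends holomorphically, with bound $CM$, to a fixed complex neighborhood of $Q$. On each face it is therefore within $Ce^{-cn}$ of a polynomial of coordinate degree $n$. The Lebesgue constant of the nodes is at most $C\log^{d-1}(n+1)\le C\sqrt m$. Hence, with a smaller $c$,
$$
|w|\le Cm\|w\|^*+Ce^{-cn}\quad\text{on }\partial Q .
$$
By the maximum principle the same bound holds in $Q$. This verifies (2.5) and proves (3.1). Returning any element of $\mathcal U$ with the observed values gives the upper bound on $R_m^*$.

For the lower bound, solve $\Delta U_0=q$ with boundary value $1+\|q\|_\infty/8$. Then $1\le U_0\le1+\|q\|_\infty/8$. So $\psi+U_0\pm p\in\mathcal U$ for every harmonic $p$ with $|p|\le1/2$.

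The harmonic polynomials of degree at most $n$ form a space of dimension at least $cn^{d-1}$. For some $n\le Cm^{1/(d-1)}$, there is thus such a polynomial $p$ with $\|p\|_{L^\infty(\Omega)}=1/2$ that is annihilated by the $m$ functionals the method applies to $\psi+U_0$. The method cannot distinguish $\psi+U_0+p$ from $\psi+U_0-p$. The polynomial growth estimate $\|p\|_{L^\infty(\Omega)}\le C^{n+1}\|p\|_{L^2(K)}$ completes the proof. ∎

The sites depend on $f$ and $\psi$ only through $\kappa$ and $\|q\|_{C^{0,1}}$. They are not adapted to the free boundary.

### 3.2. Linear methods

The next bound is essentially the lower bound of Siegel and Xu [20] for widths of ridge functions. We include a short proof.

**Proposition 3.2.** *Let $\psi=0$, $f=-1$ and $M\ge d/2$. For every $m$-dimensional space $V\subset H^1(K)$,*
$$
\varepsilon:=\sup_{u\in\mathcal U}\ \inf_{v\in V}\|u-v\|_{H^1(K)}\ge cm^{-3/(2d)} .
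$$

*Proof.* Move the origin to the center of $\Omega$. The class contains $\frac12(e\cdot x-s)_+^2$ for $|e|=1$ and $|s|\le\sqrt d/2$. Let $W$ be the complex span of the affine functions and the first derivatives of elements of $V$. Let $\Pi$ be the $L^2(K)$ projection onto $W^\perp$.

The function $s\mapsto\Pi(e\cdot x-s)_+$ has norm at most $\varepsilon$ and vanishes for $|s|\ge\sqrt d/2$. Its Fourier transform at $k$ is $-k^{-2}\Pi\exp(-ik\,e\cdot x)$. Plancherel's theorem and integration over $e$ give, for every $R>0$,
$$
C\varepsilon^2\ge\int_{\mathbb R^d}|\xi|^{-d-3}\|\Pi\exp(-i\xi\cdot x)\|^2_{L^2(K)}\,d\xi\ge R^{-d-3}\big(|K||B_R|-(2\pi)^d\dim W\big).
$$
The last step applies Plancherel's theorem to an orthonormal basis of $W$. Now take $R^d$ to be a large multiple of $m$. ∎

### 3.3. Rough data, elasticity and plates

We now drop (N). Consider any of the bilinear forms
$$
\mathfrak a(u,v)=\int\nabla u\cdot\nabla v,\qquad
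\int\mu_0\nabla u:\nabla v+(\lambda_0+\mu_0)\operatorname{div}u\operatorname{div}v,\qquad
\int\Delta u\,\Delta v .
$$
Their orders are $k=1,1,2$, and the Lamé constants satisfy $\mu_0>0$ and $\lambda_0\ge0$.

Let $f\in H^{-k}(\Omega)$, and let $\psi$ be measurable. Define local solutions in $H^k_{\rm loc}$ as in Section 2.1, with componentwise constraints for elasticity. The multiplier is $\lambda=\mathfrak a(u,\cdot)-f$. Let $\mathcal S$ be a set of local solutions with the same data, whose differences have $L^2(\Omega)$ norm at most $M$.

The proof below combines the Caccioppoli iteration of [3, 4], a boundary-layer count in the spirit of [10], the covering argument of [13], and random projections as in [15].

**Theorem 3.3.** *For $0<\varepsilon<1/2$, the set $\mathcal S$ has an $\varepsilon$-net in $H^k(K)$ with at most $\exp(C\log^d(1/\varepsilon))$ elements. For every $m$ there are $g_1,\dots,g_m\in L^2(D)$ such that any $u_1,u_2\in\mathcal S$ with equal moments $\int_Dg_i\cdot u_1=\int_Dg_i\cdot u_2$ satisfy*
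$$
\|u_1-u_2\|_{H^k(K)}+\|\lambda_1-\lambda_2\|_{H^{-k}(K)}\le C\exp\big(-cm^{1/(d-1)}\big).
$$
*The constants depend only on $d,M,K,D$ and $\mathfrak a$. The functions $g_i$ may depend on $\mathcal S$.*

*Proof. Step 1: a Caccioppoli inequality.* Let $0\le\zeta\le1$ be a cutoff function. The convex combinations $u_1-\zeta^{2k}w$ and $u_2+\zeta^{2k}w$ satisfy the constraint. Adding the two variational inequalities gives $\mathfrak a(w,\zeta^{2k}w)\le0$. We claim that, for every cube $Q$ with $2Q\Subset\Omega$,
$$
\|\nabla^jw\|_{L^2(Q)}\le C|Q|^{-j/d}\|w\|_{L^2(2Q)},\qquad 1\le j\le k. \tag{3.2}
$$
For $k=1$ this follows from Young's inequality. For $k=2$, rescale to $|Q|=1$. With norms in $L^2(2Q)$, we then have
$$
\|\zeta^2\Delta w\|\le C(\|\zeta\nabla w\|+\|w\|),\qquad
\|\zeta\nabla w\|^2\le\|w\|\,\|\zeta^2\Delta w\|+C\|w\|^2 .
$$
The second inequality comes from integration by parts. Together with the interior $H^2$ estimate for $\Delta$, these give (3.2). It now suffices to prove both assertions for $w$ in the norm of $L^2(D)$.

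*Step 2: entropy.* Write $\Omega_s=(s,1-s)^d$ and $D=\Omega_{s_*}$, and let $0\le s<s+h\le s_*$. Take a Whitney decomposition of $\Omega_s$ whose doubled cubes lie compactly in $\Omega_s$ and have bounded overlap. At most $Ch^{1-d}$ of its cubes meet $\Omega_{s+h}$.

Divide each of these cubes into a fixed large number of equal subcubes, and let $\Pi$ take averages on them. Poincaré's inequality and (3.2) give
$$
\|w-\Pi w\|_{L^2(\Omega_{s+h})}\le\tfrac14\|w\|_{L^2(\Omega_s)},\qquad \operatorname{rank}\Pi\le Ch^{1-d}.
$$

Consider a subset of $\mathcal S$ with diameter at most $\eta$ in $L^2(\Omega_s)$. Its image under $\Pi$ splits into at most $\exp(Ch^{1-d})$ sets of diameter at most $\eta/4$. The corresponding parts of the subset have diameter at most $\eta/2$ in $L^2(\Omega_{s+h})$.

Repeat this $n$ times with $h=s_*/n$. The result is a partition of $\mathcal S$ into at most $\exp(Cn^d)$ sets of diameter at most $2^{-n}M$ in $L^2(D)$.

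*Step 3: measurements.* Let $\varepsilon$ be small. By (3.2), there is a space $Y$ of piecewise constant functions on $D$, with $\dim Y\le C\varepsilon^{-d}$, that approximates every difference $w$ to within $\varepsilon$. Draw $g_1,\dots,g_m$ independently and uniformly from the unit sphere of $Y$. If $\|w\|_{L^2(D)}\ge2\varepsilon$, then
$$
\mathbb P\big(|(g_i,w)|\le2\varepsilon^{d+2}\big)\le C\sqrt{\dim Y}\,\varepsilon^{d+1}\le\varepsilon .
$$

Take an $\varepsilon^{d+2}$-net $\mathcal N\subset\mathcal S$ in $L^2(D)$ from Step 2. For $m\ge C\log^{d-1}(1/\varepsilon)$ we have $|\mathcal N|^2\varepsilon^m<1$. Hence, for some choice of the $g_i$, every pair in $\mathcal N$ at distance at least $2\varepsilon$ has a moment differing by more than $2\varepsilon^{d+2}$.

If two solutions have equal moments, their neighbors in $\mathcal N$ are therefore less than $2\varepsilon$ apart. The solutions themselves are at most $4\varepsilon$ apart. ∎

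The lower bound in Theorem 3.1 shows that the exponent $1/(d-1)$ is optimal for the scalar problem.

**Remark 3.4.** For elasticity, the rate cannot be uniform in the incompressible limit. Let $d=2$, $\mu_0=1$, $\lambda_0\ge m^2$, $f=(-1,0)$, $\psi=(0,-1)$ and $K=[s,1-s]^2$. With $k_j=\pi j/(1-2s)$, put
$$
v=\sum_{j=1}^{m+1}a_j\sin\big(k_j(x_1-s)\big)\cosh\big(k_jx_2/\sqrt{\lambda_0+2}\big).
$$
The field $u=(0,v)$ has multiplier $(1-(\lambda_0+1)\partial_1\partial_2v,\ 0)$. It is therefore a local solution, bounded by $1$, whenever $|a|\le cm^{-7/2}$. Since $\|v\|_{L^2(K)}\ge c|a|$, any $m$ linear measurements leave an error of at least $cm^{-7/2}$ on this family.

## 4. Norm discretization

We assume (N) again.

### 4.1. Uniform grids

On a uniform grid we obtain the smaller exponent $1/d$, but the dependence on the samples is Lipschitz.

**Theorem 4.1.** *Let $\mathcal X=h\mathbb Z^d\cap D$ with $h$ small, so that $m\asymp h^{-d}$. For all $u_1,u_2\in\mathcal U$,*
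$$
E(u_1,u_2)\le C\max_{\mathcal X}|u_1-u_2|+Ce^{-cm^{1/d}}. \tag{4.1}
$$
*Moreover, for $8/r\le\tau\le c/h$,*
$$
E(u_1,u_2)\le C\tau^{d/2}\|u_1-u_2\|^*+Ce^{-c\tau}. \tag{4.2}
$$

*Proof.* Suppose $|w(x_*)|\ge Me^{-\tau r^2/4}$, and apply Lemma 2.1. Label the solutions so that $U_1(y_0)\ge U_2(y_0)$. We claim that $|w|\ge A/32$ on a ball $B_{c/\tau}(y_0)$.

If $U_2(y_0)\ge U_1(y_0)/4$, then $w$ is harmonic in $B_{b/\tau}(y_0)$. The claim follows from (2.3), (2.4) and the gradient estimate.

Otherwise, (F1) gives $\sqrt{U_1}-\sqrt{U_2}\ge\frac14\sqrt{U_1(y_0)}$ on $B_{b/(4\tau)}(y_0)$. There $w\ge U_1(y_0)/16\ge A/32$.

For $\tau\le c/h$, this ball contains at least $cm\tau^{-d}$ grid points. Hence $|w(x_*)|\le A$ is bounded both by $32\max_{\mathcal X}|w|$ and by $C\tau^{d/2}\|w\|^*$. Now use (2.2), taking $\tau=c/h$ for (4.1). ∎

When the data are sampled too, as in [16], their smoothness determines the rate.

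**Corollary 4.2.** *Let $s\ge3$. For $i=1,2$, let $(f_i,\psi_i)$ satisfy (N) and $\|f_i\|_{C^s}+\|\psi_i\|_{C^s}\le M$. Let $u_i$ be a corresponding local solution with $u_i-\psi_i\le M$. If the triples $(u_i,f_i,\psi_i)$ agree on $h\mathbb Z^d\cap\Omega$, then $\|u_1-u_2\|_{L^\infty(K)}\le Ch^s$.*

*Proof.* Polynomial interpolation gives $|f_1-f_2|+|\psi_1-\psi_2|\le Ch^s$. Let $\tilde u$ solve the obstacle problem in $D'$ with data $(f_1,\psi_1)$ and boundary values $u_2+\psi_1-\psi_2$. The comparison principle gives $|\tilde u-u_2|\le Ch^s$ and $0\le\tilde u-\psi_1\le M$. Apply (4.1) to $u_1$ and $\tilde u$, with $D'$ in place of $\Omega$. ∎

**Corollary 4.3.** *Suppose $u\in\mathcal U$ is observed on the grid of Theorem 4.1 with independent standard Gaussian errors. There is an estimator $\hat u\in\mathcal U$ such that, with probability at least $1-1/m$,*
$$
E(u,\hat u)\le Cm^{-1/2}\log^dm .
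$$

*Proof.* Apply Theorem 3.3 with $K=\overline{D'}$, and use that $|w|$ is subharmonic. This gives a $1/m$-net $\mathcal N\subset\mathcal U$ in $L^\infty(D)$ with $\log|\mathcal N|\le C\log^dm$. Let $\hat u$ be the least-squares fit in $\mathcal N$, and let $u'\in\mathcal N$ be closest to $u$.

Put $z^2=2m^{-1}\log(m|\mathcal N|)$. The minimality of $\hat u$, the Gaussian tail bound and a union bound give, with probability at least $1-1/m$,
$$
(\|\hat u-u\|^*)^2\le m^{-2}+2z\|\hat u-u'\|^* .
$$
Hence $\|\hat u-u\|^*\le Cz$. For large $m$, apply (4.2) with $\tau=C\log m$. Bounded values of $m$ are absorbed in the constant. ∎

### 4.2. Discrete residual control

Let $\mathcal X_n$ be the sites of Theorem 3.1. In the mixed loss of [16], replace the boundary term by the misfit at these sites:
$$
\mathcal L(v,\mu)=J(v,\mu)+(\|v-u\|^*)^2,\qquad
J(v,\mu)=\|\Delta v+\mu+f\|_{H^{-1}(\Omega)}^2+\int_\Omega\mu(v-\psi).
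$$
The functional $J$ involves only known quantities, and we leave it undiscretized.

**Theorem 4.4.** *Let $u\in\mathcal U$, and let $\beta$ be admissible. Let $v-\psi$ be $M'$-Lipschitz with values in $[0,M]$, and let $0\le\mu\in L^2(\Omega)$. If $\mathcal L=\mathcal L(v,\mu)\le1$, then*
$$
\|u-v\|_{H^1(K)}+\|\lambda-\mu\|_{H^{-1}(K)}\le C\mathcal L^{1/2}+C\,\omega\Big(Cm\mathcal L^{1/(d+2)}+Ce^{-cm^{1/(d-1)}}\Big).
$$
*The constants may depend on $M'$, but not on any norm of $\mu$.*

*Proof.* Let $(\tilde u,\tilde\lambda)$ solve (1.1) with the boundary values of $v$. Its gap is subharmonic, so $\tilde u\in\mathcal U$. As in [16, Theorem 2.1], complementarity gives $\int(\mu-\tilde\lambda)(v-\tilde u)\le\int\mu(v-\psi)$. Therefore
$$
\|\nabla(v-\tilde u)\|^2_{L^2(\Omega)}\le-\langle\Delta v+\mu+f,\ v-\tilde u\rangle+\int_\Omega\mu(v-\psi).
$$
It follows that
$$
\|v-\tilde u\|_{H^1(\Omega)}+\|\mu-\tilde\lambda\|_{H^{-1}(\Omega)}\le CJ^{1/2}.
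$$

By (F1), $v-\tilde u$ is bounded and Lipschitz on $D'$ with uniform constants. Its $L^2$ bound thus gives $\|v-\tilde u\|_{L^\infty(D')}\le CJ^{1/(d+2)}$. Hence $\|u-\tilde u\|^*\le C\mathcal L^{1/(d+2)}$. Apply (3.1) to $u$ and $\tilde u$, and use the triangle inequality. ∎

## 5. Conclusion

Under (N), the free boundary can restrict linear approximation to an algebraic rate, but it does not change the critical exponent for interior recovery from point values. That exponent is $1/(d-1)$, as for harmonic functions. Point values attain it in the plane and approach it in every dimension. General linear measurements attain it for arbitrary data, and also for elasticity and plates.

Two questions remain. One is whether Theorem 2.4 holds with $\beta=1$ for $d\ge3$. The other is whether these rates can be reached by a decoder whose cost is polynomial in $m$.

## References

1. G. Alessandrini, E. Beretta, E. Rosset, S. Vessella, *Optimal stability for inverse elliptic boundary value problems with unknown boundaries*, Ann. Scuola Norm. Sup. Pisa 29 (2000).
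2. G. Alessandrini, L. Rondi, E. Rosset, S. Vessella, *The stability for the Cauchy problem for elliptic equations*, Inverse Problems 25 (2009).
3. I. Babuška, R. Lipton, *Optimal local approximation spaces for generalized finite element methods with application to multiscale problems*, Multiscale Model. Simul. 9 (2011).
4. M. Bebendorf, W. Hackbusch, *Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math. 95 (2003).
5. P. Binev, A. Bonito, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, *Solving PDEs with incomplete information*, arXiv:2301.05540.
6. A. Bonito, R. DeVore, G. Petrova, J. W. Siegel, *Convergence and error control of consistent PINNs for elliptic PDEs*, arXiv:2406.09217.
7. L. A. Caffarelli, *The obstacle problem revisited*, J. Fourier Anal. Appl. 4 (1998).
8. C. I. Cârstea, M. Lassas, J. Lu, L. Oksanen, Z. Zhao, *An inverse free boundary problem*, arXiv:2608.21153.
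9. A. Cohen, C. Farhat, Y. Maday, A. Somacal, *Nonlinear compressive reduced basis approximation for PDE's*, C. R. Mécanique 351 (2023).
10. T. H. Colding, W. P. Minicozzi II, *Weyl type bounds for harmonic functions*, Invent. Math. 131 (1998).
11. D. Damircheli, *Certified neural approximations for parabolic obstacle problems*, arXiv:2610.24202.
12. M. Di Cristo, L. Rondi, *Examples of exponential instability for inverse inclusion and scattering problems*, Inverse Problems 19 (2003).
13. M. Efendiev, A. Miranville, S. Zelik, *Exponential attractors for a nonlinear reaction-diffusion system in $\mathbb R^3$*, C. R. Acad. Sci. Paris Sér. I 330 (2000).
14. T. Führer, *First-order least-squares method for the obstacle problem*, Numer. Math. 144 (2020).
15. B. R. Hunt, V. Yu. Kaloshin, *Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces*, Nonlinearity 12 (1999).
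16. A. Khan, K.-A. Mardal, S. Mishra, *Mixed consistent PINNs for elliptic obstacle problems with stability analysis*, arXiv:2604.01719.
17. A. Petrosyan, H. Shahgholian, N. Uraltseva, *Regularity of Free Boundaries in Obstacle-Type Problems*, AMS, 2012.
18. D. G. Schaeffer, *Some examples of singularities in a free boundary*, Ann. Scuola Norm. Sup. Pisa 4 (1977).
19. S. Serfaty, J. Serra, *Quantitative stability of the free boundary in the obstacle problem*, arXiv:1708.01490.
20. J. W. Siegel, J. Xu, *Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks*, Found. Comput. Math. 24 (2024).
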